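# Partition-based Caching with SIC: A Counting Proof of the Success Probability under the Independence Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Cui obtained closed forms for the successful transmission probability of coded and uncoded partition-based caching with distance-ordered successive interference cancelation (SIC). Their model has Poisson base stations, Rayleigh fading, path loss exponent $\alpha>2$ and no noise, and they approximate the decoding events as independent. We prove both formulas, in the same model and under the same approximation, by counting one event in two ways. The proof uses neither the probability generating functional nor the distribution of the serving distance, and its only integral is the mean of one random variable. In a separate argument, we show that the formulas are lower bounds on the true probabilities, and that they are strict whenever some file is split.

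## I. Introduction

A base station (BS) that caches fractions of files can help to deliver more files than one that caches whole files. The cost is that a user must collect fractions from several BSs. In [1], Jiang and Cui study a design based on random linear network coding (RLNC) and an uncoded caching (UC) design, with the fractions decoded by SIC from the nearest BS outward. Their main result [1, Theorem 1] gives the successful transmission probability of the RLNC design for every file size, with the decoding events treated as independent. Its UC counterpart is [1, Theorem 2]. Their asymptotic and optimization results are derived from these two formulas.

Both formulas rest on the distribution of the signal-to-interference ratio (SIR) of the $j$th nearest BS after the nearer ones are removed. In [2], this distribution is found for $j=1$. In [3, Lemma 3], it is found for every $j$, and [1, Appendix A] repeats that derivation. In [4], the case $j=1$ is recast in terms of distance ratios, and [5] contains the analogous identity without fading. The shortest proof known to us is that of [2]–[4]. It conditions on the serving distance, identifies the conditional law of the interferers, evaluates their probability generating functional (PGFL), and integrates against the density of the serving distance.

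The tools used here are also classical. Under Rayleigh fading, the success probability factors over the interferers as in a pairwise interference model; see, e.g., [6]. Random rescaling of a Poisson process changes only its density [7], a fact applied to wireless networks in [8]. Reordering the rescaled points size-biases the scale factors [9]. A race between Poisson processes gives the tier association probabilities in [10]. We have not seen these facts combined to obtain the SIR distribution. Our contributions are as follows.

- First, we reprove [1, Theorem 1] for all parameter values, under the independence approximation of [1]. We pull a random subset of the BSs toward the user and compute in two ways the probability that none of the $j$ nearest points was moved.
- Then, under the same approximation, we deduce [1, Theorem 2].
- Finally, we show that the approximation cannot be dropped from either statement: once a file is split, the true probability is strictly larger than the formula. The first two results do not depend on this one.

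## II. System Model and Performance Metric

The model is that of [1].

### A. Network Model

The BSs form a homogeneous Poisson point process (PPP) of density $\lambda_b$ in the plane. Their distances from a user at the origin are $d_1<d_2<\cdots$, so the points $t_k\triangleq\pi\lambda_bd_k^2$ form a unit-rate PPP on $(0,\infty)$. All BSs transmit with equal power, and noise is ignored. The power received from BS $k$ is proportional to $g_kd_k^{-\alpha}$, where $\alpha>2$ and the $g_k$ are i.i.d. unit-mean exponential variables, independent of the locations. We write $\delta\triangleq2/\alpha\in(0,1)$.

The bandwidth is $W$ and the slot length is $T$. There are $N$ files of $S>0$ bits each, and file $n$ is requested with probability $a_n>0$.

### B. Caching Designs

Every BS stores a fraction $s_n\in\mathcal S\triangleq\{0,1,\frac12,\dots,\frac1M\}$ of file $n$, where $M$ is the SIC capability. The cache size constraint on $\mathbf s=(s_n)$ plays no role below. A file with $s_n>0$ is cut into $1/s_n$ equal subfiles.

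- *RLNC design:* Each BS holds one coded subfile, and any $1/s_n$ coded subfiles determine the file.
- *UC design:* Each BS holds one uniformly chosen subfile, independently of everything else.

### C. File Transmission and Reception

Once BSs $1,\dots,j-1$ are canceled, BS $j$ is received with

$$\mathrm{SIR}_j=\frac{g_jd_j^{-\alpha}}{I_j},\qquad I_j\triangleq\sum_{k>j}g_kd_k^{-\alpha}.$$

A subfile of $sS$ bits is decodable when $W\log_2(1+\mathrm{SIR}_j)>sS/T$. This is the event

$$A_j\triangleq\{\mathrm{SIR}_j>\theta_s\},\qquad\theta_s\triangleq2^{\frac{sS}{WT}}-1.$$

A request for file $n$ fails if $s_n=0$. Otherwise, under the RLNC design, it succeeds when $A_1,\dots,A_{1/s_n}$ all occur.

Under the UC design, the $m_n$ nearest BSs serve the request, where $1/s_n\le m_n\le M$ and $m_n=1$ if $s_n=1$. Let $L_n$ be the least $i$ such that BSs $1,\dots,i$ together hold every subfile of file $n$. The request succeeds when $L_n\le m_n$ and $A_1,\dots,A_{L_n}$ all occur.

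### D. Performance Metric

Let $h(s,i)\triangleq\Pr[A_1\cap\dots\cap A_i]$. The subfile placement is independent of the SIRs, so the successful transmission probabilities of the two designs are

$$q^c(\mathbf s)=\sum_{n:\,s_n>0}a_n\,h(s_n,1/s_n),\tag{1}$$

$$q^u(\mathbf s,\mathbf m)=\sum_{n:\,s_n>0}a_n\sum_{i=1/s_n}^{m_n}\Pr[L_n=i]\,h(s_n,i).\tag{2}$$

The *independence approximation*, adopted in [1] just before its Lemma 1, replaces $h(s,i)$ by

$$\tilde h(s,i)\triangleq\prod_{j=1}^i\Pr[A_j].$$

We write $\tilde q^c$ and $\tilde q^u$ for (1) and (2) after this replacement. These are the quantities evaluated in [1, Theorems 1 and 2].

## III. Performance Analysis of RLNC Caching Design

Let $B'(x,y,z)\triangleq\int_z^1u^{x-1}(1-u)^{y-1}\,\mathrm du$, and define

$$\psi(\theta)\triangleq1+\delta\,\theta^{\delta}B'\Big(\delta,1-\delta,\frac1{1+\theta}\Big).\tag{3}$$

The following lemma involves no approximation.

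**Lemma 1.** For all $\theta>0$ and $j\ge1$, we have $\Pr[\mathrm{SIR}_j>\theta]=\psi(\theta)^{-j}$.

*Proof:* See Appendix A. ∎

Multiplying over $j=1,\dots,i$ gives

$$\tilde h(s,i)=\psi(\theta_s)^{-i(i+1)/2}.\tag{4}$$

Taking $i=1/s_n$ in (4) and substituting into (1) proves the main theorem of [1].

**Theorem 1 (RLNC Design under the Independence Approximation).** For every $S>0$ and $\mathbf s\in\mathcal S^N$,

$$\tilde q^c(\mathbf s)=\sum_{n:\,s_n>0}a_n\left(1+\frac2\alpha\Big(2^{\frac{s_nS}{WT}}-1\Big)^{\frac2\alpha}B'\Big(\frac2\alpha,1-\frac2\alpha,2^{-\frac{s_nS}{WT}}\Big)\right)^{-\frac{s_n+1}{2s_n^2}}.$$

**Remark 1 (Relation to the Earlier Proof).** Appendix A shares two elementary steps with [1]–[4]: averaging over the fading, and a substitution that produces $B'$. The rest of the earlier proof consists of the conditional law of the interferers given $d_j$, their PGFL, the density of $d_j$, and the integral over $d_j$. All four are replaced by one equality of events, $R_j=F_j\cap D_j$ in (8). Both arguments are short, and the saving lies in the tools and the calculation.

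The new proof also explains the form of the answer. The base $\psi$ is the factor by which pulling the BSs inward raises their density. The lower limit of $B'$ is the probability that a BS stays in place. The exponent $j$ counts independent wins in a race.

## IV. Performance Analysis of UC Caching Design

It remains to find the law of $L_n$, which is the classical coupon collector distribution. We have $L_n=i$ exactly when BSs $1,\dots,i-1$ miss the subfile held by BS $i$ and hold each of the other $1/s_n-1$ subfiles. Given the subfile at BS $i$, they miss it and $k$ specified others with probability $(1-s_n(k+1))^{i-1}$. By inclusion–exclusion, $\Pr[L_n=i]=p(s_n,i)$, where

$$p(s,i)\triangleq\sum_{k=0}^{1/s-1}(-1)^k\binom{1/s-1}{k}\big(1-s(k+1)\big)^{i-1}$$

and $0^0=1$. Substituting this and (4) into (2) proves [1, Theorem 2].

**Theorem 2 (UC Design under the Independence Approximation).** For every $S>0$ and every $(\mathbf s,\mathbf m)$ as in Section II,

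$$\tilde q^u(\mathbf s,\mathbf m)=\sum_{n:\,s_n>0}a_n\sum_{i=1/s_n}^{m_n}p(s_n,i)\,\psi(\theta_{s_n})^{-i(i+1)/2}.$$

## V. Effect of the Independence Approximation

In [1], the approximation is checked numerically. The next lemma determines the sign of its error.

**Lemma 2.** For all $s\in\mathcal S\setminus\{0\}$ and $i\ge2$, we have $h(s,i)>\Pr[A_i]\,h(s,i-1)$.

*Proof:* See Appendix B. ∎

Since $h(s,1)=\tilde h(s,1)$, induction gives $h(s,i)>\tilde h(s,i)$ for all $i\ge2$. The weights in (1) and (2) are nonnegative, and those with $i=1/s_n$ are positive. This proves the following theorem.

**Theorem 3 (Lower Bounds without the Approximation).** In the model of Section II,

$$q^c(\mathbf s)\ge\tilde q^c(\mathbf s)\qquad\text{and}\qquad q^u(\mathbf s,\mathbf m)\ge\tilde q^u(\mathbf s,\mathbf m).$$

In each case, equality holds if and only if $s_n\in\{0,1\}$ for all $n$.

Thus Theorems 1 and 2 would be false as identities for the true probabilities whenever a file is split. The approximation is a necessary part of their statements.

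## VI. Conclusion

We derived the two successful transmission probability formulas of [1], under their independence approximation, from a race between moved and unmoved BSs. We also showed that, in the same Poisson model with Rayleigh fading and no noise, both formulas are lower bounds on the true performance.

## Appendix A: Proof of Lemma 1

We use two textbook facts about PPPs on $(0,\infty)$ [7, Chs. 2 and 5].

- **(P1) Marking and mapping.** Let $(t_k)$ be a unit-rate PPP, and let $(V_k)$ be i.i.d. copies of a variable $V>0$ with finite mean, independent of $(t_k)$. For disjoint Borel sets $B$, the sets $\{t_k/V_k:V_k\in B\}$ are independent homogeneous PPPs with rates $\mathbb E\big[V\mathbf 1[V\in B]\big]$. (The rate comes from the fact that $t/v\le x$ means $t\le xv$.)
- **(P2) Race.** In the union of two independent homogeneous PPPs with rates $a$ and $b$, the first $j$ points all come from the first process with probability $\big(\frac a{a+b}\big)^j$.

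First, we choose how to move the points. Let $V\ge1$ have distribution function

$$\Pr[V\le v]=\frac1{1+\theta v^{-1/\delta}},\qquad v\ge1.$$

It has an atom $\beta\triangleq\Pr[V=1]=\frac1{1+\theta}$. Substitute $u=\Pr[V\le v]$, that is, $v=\big(\frac{\theta u}{1-u}\big)^\delta$. Then $(1-u)\,\mathrm dv=\delta v\,\mathrm du/u$, and

$$\mathbb EV=1+\int_1^\infty\Pr[V>v]\,\mathrm dv=1+\delta\theta^\delta\int_\beta^1u^{\delta-1}(1-u)^{-\delta}\,\mathrm du=\psi(\theta).\tag{5}$$

This is finite because $\delta<1$. Take i.i.d. copies $V_k$ of $V$, independent of the network, and replace each point $t_k$ by $t_k/V_k$. Call point $k$ *unmoved* if $V_k=1$. Let

$$D_j\triangleq\{t_k/V_k\ge t_j\text{ for all }k>j\}$$

be the event that no later point is pulled to the left of $t_j$. Since the $g_k$ are independent exponentials and $(d_j/d_k)^\alpha=(t_k/t_j)^{-1/\delta}$, we have, with $\mathbf t=(t_k)$,

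$$\Pr[\mathrm{SIR}_j>\theta\mid\mathbf t]=\mathbb E\big[e^{-\theta d_j^\alpha I_j}\mid\mathbf t\big]=\prod_{k>j}\frac1{1+\theta(t_k/t_j)^{-1/\delta}}=\Pr[D_j\mid\mathbf t].\tag{6}$$

So it suffices to find $\Pr[D_j]$.

Next, let $R_j$ be the event that the $j$ leftmost points of the new configuration are all unmoved. By (P1) and (5), the unmoved and moved points form independent PPPs with rates $\beta$ and $\psi(\theta)-\beta$. In particular, there are almost surely no ties. By (P2),

$$\Pr[R_j]=\big(\beta/\psi(\theta)\big)^j.\tag{7}$$

Finally, let $F_j\triangleq\{V_1=\dots=V_j=1\}$. Almost surely,

$$R_j=F_j\cap D_j.\tag{8}$$

Indeed, on $F_j\cap D_j$ the $j$ leftmost points are the unmoved points $t_1,\dots,t_j$. Conversely, suppose the $j$ leftmost points are unmoved. Points move only to the left, so every other point also started to the right of these $j$. They are therefore $t_1,\dots,t_j$, and $F_j\cap D_j$ occurs.

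The event $D_j$ does not involve $V_1,\dots,V_j$, so (8) gives $\Pr[R_j]=\beta^j\Pr[D_j]$. Comparing with (7) and canceling $\beta^j$ yields $\Pr[D_j]=\psi(\theta)^{-j}$. By (6), this proves Lemma 1. ∎

## Appendix B: Proof of Lemma 2

This appendix is needed only for Theorem 3. Fix $i\ge2$ and write $\theta=\theta_s$.

First, we show that

$$\psi(\theta+z+\theta z)<\psi(\theta)\psi(z)\qquad\text{for all }z>0.\tag{9}$$

Put $\rho\triangleq\psi-1$. By the first equality in (5),

$$\frac{\rho(y)}y=\int_1^\infty\frac{\mathrm dv}{y+v^{1/\delta}}.$$

Hence $\rho(y)/y$ is strictly decreasing, $\psi$ is increasing, and $\psi(y)\to1$ as $y\to0$. Differentiating (3) gives $\psi'(y)=\delta\rho(y)/y+\delta/(1+y)$. So $\ell(x)\triangleq\ln\psi(e^x-1)$ satisfies

$$\ell'(x)=\delta\Big(1+\frac{\rho(y)}{y\,\psi(y)}\Big),\qquad y=e^x-1,$$

and this is strictly decreasing in $x$. Thus $\ell$ is strictly concave with $\ell(0)=0$, so $\ell(a+b)<\ell(a)+\ell(b)$ for $a,b>0$. Taking $a=\ln(1+\theta)$ and $b=\ln(1+z)$ gives (9).

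Next, we average out $g_1,\dots,g_i$ one at a time. Put $r_j\triangleq(d_j/d_i)^\alpha$ for $1\le j\le i$, and $J_j\triangleq d_i^\alpha I_j$ for $0\le j\le i$. Then $r_i=1$ and

$$J_{j-1}=g_j/r_j+J_j,\qquad A_j=\{g_j>\theta r_jJ_j\}.$$

Define positive functions $w_j,z_j$ of $\mathbf r=(r_1,\dots,r_{i-1})$, for $1\le j\le i$, by starting from $w_0=1$, $z_0=0$ and setting

$$w_j=\frac{w_{j-1}}{1+z_{j-1}/r_j},\qquad z_j=(1+\theta)z_{j-1}+\theta r_j.$$

Let $\mathcal F_j$ be the $\sigma$-field generated by all the distances and $(g_k)_{k>j}$. We claim that

$$\Pr[A_1\cap\dots\cap A_j\mid\mathcal F_j]=w_je^{-z_jJ_j},\qquad0\le j\le i.\tag{10}$$

For $j=0$, both sides equal $1$. Suppose (10) holds for $j-1$. Since $A_j\in\mathcal F_{j-1}$ and $\mathcal F_j\subset\mathcal F_{j-1}$, the left side for $j$ equals

$$w_{j-1}e^{-z_{j-1}J_j}\int_{\theta r_jJ_j}^\infty e^{-(1+z_{j-1}/r_j)g}\,\mathrm dg=w_je^{-z_jJ_j},$$

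which proves the claim.

Finally, the ratios $t_1/t_i,\dots,t_{i-1}/t_i$ are distributed as uniform order statistics and are independent of $(t_k)_{k\ge i}$. Hence $\mathbf r$, $g_i$ and $J_i$ are mutually independent. By Lemma 1,

$$\mathbb E\,e^{-yJ_i}=\Pr[g_i>yJ_i]=\Pr[\mathrm{SIR}_i>y]=\psi(y)^{-i},\qquad y>0.$$

Write $z=z_{i-1}>0$, so that $z_i=\theta+z+\theta z$ and $w_i=w_{i-1}/(1+z)$. Taking expectations in (10) for $j=i$ and $j=i-1$ gives

$$h(s,i)=\mathbb E\big[w_i\,\psi(\theta+z+\theta z)^{-i}\big],$$

$$h(s,i-1)=\mathbb E\big[w_{i-1}e^{-z(g_i+J_i)}\big]=\mathbb E\big[w_i\,\psi(z)^{-i}\big].$$

By (9) and Lemma 1, $h(s,i)>\psi(\theta)^{-i}h(s,i-1)=\Pr[A_i]\,h(s,i-1)$. This proves Lemma 2. ∎
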